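# How Many Examples Does It Take To Learn a Wide Convolutional Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves measured on high-dimensional data follow power laws, a fact often attributed to hierarchical structure. However, the most natural hierarchical task, regression of a random infinitely-wide convolutional neural network (CNN), has an asymptotic exponent of order $1/d$ in dimension $d$ and has been deemed unlearnable. That exponent refers to infinitely many examples at fixed $d$. In this paper, we determine the Bayes-optimal error when depth and dimension grow together at fixed filter size. For the ReLU network without biases, we obtain the limiting learning curve in closed form: $d^{\Theta(\log d)}$ examples are necessary and sufficient. This network lies on the boundary between two phases. In the chaotic phase, the sample complexity is $\exp(d^{\gamma+o(1)})$ with an explicit $\gamma$. In the ordered phase, which the ReLU network enters with any bias, it is linear in $d$. For analytic activations in the ordered phase, the error with $n$ examples is $(n/d)^{-\beta+o(1)}$ throughout the subexponential range, with $\beta>0$ independent of $d$ and of universal form near the transition. Thus, a hierarchical target can generate a dimension-free scaling law from structureless inputs.

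## 1. Introduction

The generalisation error of networks trained on images decays approximately as $n^{-\beta}$, with $\beta$ much larger than the inverse of the input dimension (Hestness et al., 2017; Spigler et al., 2020). One would like a model of high-dimensional tasks in which this behaviour follows from hierarchy. Cagnetta, Favero and Wyart (2023) examined an obvious candidate, the output of a randomly-initialised, infinitely-wide deep CNN. They found the optimal exponent $3/d_{\rm eff}$, with $d_{\rm eff}$ proportional to $d$, and inferred that these functions cannot model learnable tasks.

An asymptotic exponent, however, does not tell how much of the target has been learnt before the asymptotic regime starts. To decide learnability, one must fix the accuracy and let $d$ grow. At fixed filter size the depth then grows like $\log d$, and eigenvalue estimates with depth-dependent constants no longer apply. In this paper, we analyse this limit rigorously and reach a different conclusion.

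### 1.1 Our contributions

We measure the error $\epsilon(n)$ relative to the variance of the target over inputs, so that nothing is gained when a deep network is nearly constant. The results depend on the usual order-to-chaos parameter $\chi$ and on the filter size $s$. For noiseless labels, they are as follows.

| Teacher | Examples needed for fixed accuracy | Learning curve |
|---|---|---|
| $\chi<1$, analytic | $\Theta(d)$ | $(n/d)^{-\beta+o(1)}$ |
| $\chi<1$, ReLU | $\Theta(d)$ | $(\log(n/d))^{-(3-\log_s\chi)/2+o(1)}$ |
| $\chi=1$, smooth | $d^{\Theta(\log\log d)}$ | $n^{-1/(\log d\,\log\log d)}+o(1)$ |
| $\chi=1$, ReLU | $d^{\Theta(\log d)}$ | $\Phi(C\log n/\log^2d)+o(1)$ |
| $\chi>1$, smooth | $\exp(d^{\min(1,\log_s\chi)+o(1)})$ | not determined |

**Spectrum in the deep limit (Theorem 3.1).** We regard the normalised eigenvalues of the kernel as a probability distribution and prove limit theorems for the logarithm of a random eigenvalue. This quantity is the information needed to describe the outcome of a branching random walk on the network.

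**Exact learning curves at the transition (Theorem 4.2).** The fourth row is the teacher of Cagnetta et al. (2023), and $\Phi$ is the explicit function in Eq. (3). In the third row, the curve depends neither on the activation nor on the filter sizes. Both curves are attained by one pass of stochastic gradient descent with the tangent kernel of the CNN (Proposition 5.1).

**A dimension-free scaling law (Theorems 3.2 and 4.3).** In the first row, the exponent $\beta$ exists, is positive and does not depend on $d$. We compute it to leading order near the transition. Kernels of fully-connected networks keep a non-vanishing error on this task with any polynomial number of examples (Proposition 5.2).

### 1.2 Related work

Favero et al. (2021), Bietti (2022), Geifman et al. (2022) and Cagnetta et al. (2023) study convolutional kernels at fixed depth. The closest high-dimensional analysis is that of Xiao (2022), where the depth is fixed, the filter sizes are powers of $d$, and spanning trees determine the order in which eigenfunctions are learnt. Trees also appear here, but their size diverges and we need its distribution. Daniely et al. (2023) learn random fully-connected networks of constant depth in polynomial time, with a degree that depends on the accuracy.

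The order-to-chaos transition was studied by Poole et al. (2016). Liang and Tran-Bach (2022) connected fully-connected kernels with branching processes, and Di Lillo et al. (2024) classified their spectra, viewed as probability distributions, at large depth. We use a spatial version of this connection. The two limit laws in Theorem 3.1 are those of Yaglom (see Athreya and Ney, 1972) and Slack (1968) for critical population sizes. What we prove is that they govern the logarithms of the eigenvalues. Lifshits and Tulyakova (2006) treated such logarithms as random variables for tensor-product fields.

Power-law learning curves are usually derived from smoothness in low dimension, or from power laws assumed in the kernel or in the inputs (Caponnetto and De Vito, 2007; Bahri et al., 2021; Wortsman and Loureiro, 2025). In the Random Hierarchy Model (Cagnetta et al., 2024; Ren et al., 2026), the inputs themselves are hierarchical. Our input patches are independent and uniform.

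## 2. Notation and setup

Fix integers $s_1,s\ge2$. An input consists of $p=s^{L-1}$ independent patches, each uniform on $\mathbb S^{s_1-1}$, so that $d=s_1s^{L-1}$. The network has $L$ hidden layers and no pooling. The first layer acts on single patches, and each later layer merges $s$ adjacent positions without overlap. We call the receptive field of a neuron of layer $l$ an *$l$-block*. The only $L$-block is the whole input.

The activation satisfies $\mathbb E\,\sigma(u)^2=1$ for a standard Gaussian $u$. First-layer weights are standard Gaussian. In all other layers, including the readout, weights have variance $(1-b)/\text{fan-in}$ and biases have variance $b\in[0,1)$. At infinite width the output is the following Gaussian field (Novak et al., 2019).

**Definition 2.1 (Hierarchical teacher).** For standard Gaussians $u,v$ with correlation $t$, let
$$\kappa(t)=b+(1-b)\,\mathbb E[\sigma(u)\sigma(v)]=\sum_{j\ge0}a_jt^j,\qquad \chi=\kappa'(1).$$
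The $a_j$ are nonnegative and sum to one. The teacher $f^*$ is the centred Gaussian field with covariance $K_L$, where
$$K_1(x,y)=\kappa(x\cdot y),\qquad K_{l+1}=\kappa(\bar K_l),\qquad \bar F(x,y):=\frac1s\sum_{i=1}^sF(x_i,y_i).\tag{1}$$
Here $x_1,\dots,x_s$ are the $l$-blocks of the $(l+1)$-block $x$.

We always assume that the teacher belongs to one of two classes.

- *Smooth:* $\kappa$ is not a polynomial and $\kappa''(1)<\infty$. If, in addition, its radius of convergence exceeds one, the teacher is *analytic*.
- *ReLU:* $\kappa(t)=b+(1-b)\big((\pi-\arccos t)t+\sqrt{1-t^2}\big)/\pi$. Then $\chi=1-b$. Since $\kappa''(t)=\chi/(\pi\sqrt{1-t^2})$, one has $\sum_{j\ge k}a_j\asymp k^{-3/2}$.

In both classes, $\kappa'(1-v)\ge\chi(1-C\sqrt v)$ for $v\in[0,1]$.

Let $V_L=\mathbb E\,\mathrm{Var}_xf^*(x)$. The learner receives $n$ independent inputs. Each label is the value of $f^*$ plus independent Gaussian noise of variance $\tau^2V_L$, with $\tau\ge0$ fixed. The learning curve is
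$$\epsilon(n)=V_L^{-1}\inf_{\hat f}\mathbb E\|\hat f-f^*\|_{L^2}^2,\tag{2}$$
where the infimum is over all estimators. It is attained by the posterior mean, that is, by kernel regression with $K_L$ (ridgeless if $\tau=0$).

Logarithms are natural. Positive constants $c,C$ may change between lines and never depend on $L$ or $n$. We write $O_P$ and $o_P$ for bounds in probability.

## 3. Hierarchical kernels and their spectra in the deep limit

The eigenfunctions of $K_l$ are products $Y_\omega$ of real orthonormal spherical harmonics, one per patch. We call the label $\omega$ a *mode*, write $\omega=0$ for the constant function, and denote eigenvalues by $\hat K_l(\omega)$. Separating the constant mode gives
$$K_l=1-V_l+V_lQ_l,$$
where $\hat Q_l$ is a probability distribution on nonzero modes. Our central object is the random variable
$$I_L=-\log\hat Q_L(\omega),\qquad\omega\sim\hat Q_L.$$

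**Theorem 3.1 (Spectrum in the deep limit).** *Let $L\to\infty$.*

*i) If $\chi<1$, then $I_L-\log d$ is tight.*

*ii) For the ReLU teacher with $b=0$, the entropy $-\sum_\omega\hat K_L(\omega)\log\hat K_L(\omega)$ converges to a limit $A=A(s_1,s)\in(0,\infty)$. With $\xi_L=2AL^2/(9\pi^2)$, for all $w\ge0$,*
$$\mathbb P(I_L>w\xi_L)\to\Phi(w):=(1+2w)e^w\,\mathrm{erfc}(\sqrt w)-2\sqrt{w/\pi}.\tag{3}$$

*iii) Fix a smooth $\kappa_c$ with $\kappa_c'(1)=1$. Let $\kappa=1-\chi+\chi\kappa_c$, where $\chi\le1$ may vary with $L$ and $(1-\chi)L$ stays bounded. Then, for all $w\ge0$,*
$$\mathbb P(I_L>w\xi_L)\to e^{-w},\qquad \xi_L=\log s\,\log L\,\sum_{j=0}^{L-1}\chi^j.\tag{4}$$

*iv) If $\chi>1$, then $\log I_L/\log d\to\gamma:=\min(1,\log_s\chi)$ in probability. If moreover $\chi<s$, then $\log(I_L/d^\gamma)$ is tight.*

The proof is in Appendix C. A random mode is generated by particles that descend the network, have $j$ children with probability $a_j$, and choose branches uniformly. Conditionally on survival, an ordered teacher has essentially one line of descent, whose position costs $\log d$ to describe. A smooth critical teacher has about $L/l$ surviving lines at layer $l$, so that positions cost about $L\log L$. For ReLU there are about $(L/l)^2$ lines, and the cost $L^2$ comes from the first layers. The difficulty is that particles can collide and cancel, so a mode does not reveal the tree that produced it.

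In the ordered phase, the decay of the error depends on the tail of $I_L-\log d$. We describe it by a capacity condition that is uniform in depth:
$$Z_l(\theta)=\sum_{\omega\ne0}\hat K_l(\omega)^\theta,\qquad\theta_*=\inf\{\theta\in(0,1]:\sup_lZ_l(\theta)<\infty\},\qquad\beta=\frac1{\theta_*}-1.\tag{5}$$

**Theorem 3.2 (Capacity exponent of the hierarchy).** *For an analytic teacher with $\chi<1$,*
$$0<\beta\le\beta_0:=\log_s(1/\chi).$$
*If $\kappa=1-\chi+\chi\kappa_c$ with a fixed analytic $\kappa_c$ satisfying $\kappa_c'(1)=1$, then, as $\chi\uparrow1$,*
$$\beta=(1+o(1))\,\frac{1-\chi}{\log s\,\log\frac1{1-\chi}}.\tag{6}$$

The proof is in Appendix D. At any fixed depth, the eigenvalues of an analytic kernel decay faster than every power. The finite exponent $\beta$ is therefore produced by the hierarchy.

## 4. Generalisation properties in high dimension

**From the spectrum to the error.** The next lemma replaces the spectral bias ansatz with inequalities valid for all $n$ and $d$. Its lower bounds go back to Micchelli and Wahba (1981) and Opper and Vivarelli (1999). All three parts are proved in Appendix E.

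**Lemma 4.1.** *i) If $0\le\nu\le\hat Q_L$, then $\epsilon(n)\ge\sum_\omega\nu(\omega)-n\max_\omega\nu(\omega)$.*

*ii) If $\tau>0$, then $\epsilon(n)\ge\sum_\omega\hat Q_L(\omega)/(1+n\hat Q_L(\omega)/\tau^2)$.*

*iii) For $a\in(0,1]$, $x\in\mathbb R$ and $m=1+\#\{\omega:\hat Q_L(\omega)\ge e^{-x}\}$,*
$$\epsilon(n)\le(1+a)\,\mathbb P(I_L>x)+a\tau^2+(2+\tau^2)e^{-a(n-1)/m}.$$

Let $t\ge0$. In i), restrict $\hat Q_L$ to the modes of mass at most $e^{-t}/n$. In iii), take $x=\log n-t$ and $a=e^{-t/2}$, and use $m\le1+e^x$. This gives
$$\mathbb P(I_L\ge\log n+t)-e^{-t}\le\epsilon(n)\le\mathbb P(I_L>\log n-t)+Ce^{-t/2},\tag{7}$$
where the upper bound requires $n\ge2e^t$.

**Theorem 4.2 (Learning curves at the transition).** *Let $n,L\to\infty$ in any manner, with $\tau\ge0$ fixed. For the ReLU teacher without biases,*
$$\epsilon(n)=\Phi\!\left(\frac{9\pi^2\log n}{2AL^2}\right)+o(1).$$
*For every smooth teacher with $\chi=1$,*
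$$\epsilon(n)=n^{-1/(\log d\,\log\log d)}+o(1).$$

*Proof.* The limits in (3) and (4) are continuous, so the convergence is uniform in $w$. Apply (7) with $t=\min(\frac12\log n,\sqrt{\xi_L})$. In the smooth case, $\xi_L\sim\log d\log\log d$. ∎

**Theorem 4.3 (Scaling laws in the ordered phase).** *Let $\chi<1$, and consider any sequence with $n/d\to\infty$ and $\log n=o(d)$. For an analytic teacher,*
$$\epsilon(n)=\begin{cases}(n/d)^{-\beta+o(1)},&\tau=0,\\(n/d)^{-\beta/(1+\beta)+o(1)},&\tau>0.\end{cases}$$
*For a ReLU teacher and any $\tau\ge0$,*
$$\epsilon(n)=\big(\log(n/d)\big)^{-(3+\beta_0)/2+o(1)}.$$

The proof is in Appendix E. Combining (7) with Theorem 3.1 also gives the sample complexity in every phase.

**Corollary 4.4 (Sample complexity).** *Fix $\varepsilon\in(0,1)$ and let $n_\varepsilon=\min\{n:\epsilon(n)\le\varepsilon\}$.*

- *If $\chi<1$, then $n_\varepsilon\asymp d$.*
- *If $\chi=1$, then $\log n_\varepsilon\sim\log(1/\varepsilon)\log d\log\log d$ for smooth teachers, and $\log n_\varepsilon\sim\Phi^{-1}(\varepsilon)\,2AL^2/(9\pi^2)$ for ReLU.*
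- *If $\chi>1$, then $\log n_\varepsilon=d^{\gamma+o(1)}$. If $1<\chi<s$, then $\log n_\varepsilon\asymp d^\gamma$.*

These results are compatible with the exponent $3/d_{\rm eff}$ of Cagnetta et al. (2023). They show that, in high dimension, all but a vanishing fraction of the variance is learnt long before $n$ becomes exponential in $d$.

## 5. Examples

**Teachers.** The activation $\sigma(z)=\cos(\sqrt\chi z)+\sin(\sqrt\chi z)$ with $b=0$ gives $\kappa(t)=e^{\chi(t-1)}$, an analytic family that covers all phases. The normalised error function gives
$$\kappa(t)=b+(1-b)\frac{\arcsin(2t/3)}{\arcsin(2/3)},\qquad\chi\approx1.226\,(1-b).$$
It is chaotic without biases, critical at $b\approx0.184$, and obeys the power law of Theorem 4.3 for larger $b$.

Ordered teachers do not reduce to shallow ones. By (S6) and (S7) below, each fixed order of interaction and each fixed block scale carries a fraction of the variance that stays positive as $d\to\infty$.

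**Gradient descent.** The tangent kernel of the network (Jacot et al., 2018; Arora et al., 2019) is given by
$$\Theta_l=K_l+\kappa'(\bar K_{l-1})\,\bar\Theta_{l-1},\qquad\bar\Theta_0=\bar K_0=x\cdot y.$$
In the kernel regime, stochastic gradient descent on all layers reads $f_{t+1}=f_t-\eta\,(f_t(x_t)-y_t)\,\Theta_L(x_t,\cdot)$.

**Proposition 5.1.** *Let $\chi=1$ and $n\ge d\to\infty$. One pass over the data, started from $f_0=0$ with $\eta=L^{-4}$, has normalised error $\epsilon(n)+o(1)$.*

**Students that ignore the hierarchy.** Call a continuous kernel *blind* if it is unchanged when the patches of both arguments are permuted in the same way. The kernels of fully-connected networks of any depth are blind.

**Proposition 5.2.** *Consider regression with blind kernels and arbitrary ridge, as $d\to\infty$. If $\chi<1$ and $n\le d^r$ for a fixed $r$, the normalised error is bounded away from zero. For the ReLU teacher without biases and $\log n=o(\log^3d)$, it is at least $1-o(1)$.*

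Both propositions are proved in Appendix F.

## 6. Conclusions and outlook

Whether a wide random CNN can be learnt depends on its position relative to the order-to-chaos transition. Polynomially many examples suffice exactly in the ordered phase. There, analytic teachers provide tasks that involve all input variables and all scales, and whose learning exponent does not depend on the dimension.

The analysis assumes nonoverlapping patches and uniform inputs, and it takes the width to infinity before the depth. The constant $A$ and, away from the transition, the exponent $\beta$ are characterised but not given in closed form. We give no convergence rate in Theorem 4.2, and the factor $\log\log d$ suggests that it is slow. Teachers of finite width are a natural next step, since feature learning could then change the phase diagram.

## References

- Arora, S., Du, S., Hu, W., Li, Z., Salakhutdinov, R., Wang, R. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.
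- Athreya, K., Ney, P. *Branching Processes*. Springer, 1972.
- Bahri, Y., Dyer, E., Kaplan, J., Lee, J., Sharma, U. Explaining neural scaling laws. arXiv:2102.06701, 2021.
- Bietti, A. Approximation and learning with deep convolutional models: a kernel perspective. *ICLR*, 2022.
- Cagnetta, F., Favero, A., Wyart, M. What can be learnt with wide convolutional neural networks? *ICML*, 2023. arXiv:2208.01003.
- Cagnetta, F., Petrini, L., Tomasini, U., Favero, A., Wyart, M. How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X*, 2024.
- Caponnetto, A., De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- Daniely, A., Srebro, N., Vardi, G. Most neural networks are almost learnable. arXiv:2305.16508, 2023.
- Di Lillo, S., Marinucci, D., Salvi, M., Vigogna, S. Spectral complexity of deep neural networks. Preprint, 2024.
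- Favero, A., Cagnetta, F., Wyart, M. Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. *NeurIPS*, 2021.
- Geifman, A., Galun, M., Jacobs, D., Basri, R. On the spectral bias of convolutional neural tangent and Gaussian process kernels. arXiv:2203.09255, 2022.
- Hestness, J., et al. Deep learning scaling is predictable, empirically. Preprint, 2017.
- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Liang, T., Tran-Bach, H. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022. arXiv:2004.04767.
- Lifshits, M., Tulyakova, E. Curse of dimensionality in approximation of random fields. *Probab. Math. Statist.*, 2006.
- Micchelli, C., Wahba, G. Design problems for optimal surface interpolation. In *Approximation Theory and Applications*, 1981.
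- Novak, R., et al. Bayesian deep convolutional networks with many channels are Gaussian processes. *ICLR*, 2019.
- Opper, M., Vivarelli, F. General bounds on Bayes errors for regression with Gaussian processes. *NIPS 11*, 1999.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- Ren, Y., Dandi, Y., Krzakala, F., Lee, J. Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
- Slack, R. A branching process with mean one and possibly infinite variance. *Z. Wahrsch. verw. Gebiete*, 1968.
- Spigler, S., Geiger, M., Wyart, M. Asymptotic learning curves of kernel methods: empirical data versus teacher-student paradigm. *J. Stat. Mech.*, 2020.
- Wortsman, A., Loureiro, B. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.

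# Supplementary material

## A. Harmonic analysis on products of spheres

Except for the blind kernels of Appendix F, all kernels are continuous, positive semidefinite functions of the patchwise dot products. Such a kernel can be written as $F=\sum_km_kP_k$ with $m_k\ge0$. Here $P_k=N_k^{-1}\sum Y_\omega\otimes Y_\omega$, where the sum is over the $N_k$ modes of multi-degree $k$. By the addition formula, $P_k(x,x)=1$.

Call $F$ *normalised* if $F(x,x)=1$. Then $\hat F$ is a probability distribution, whose entropy we denote by $S(F)$. Products of kernels on disjoint blocks correspond to independent modes. For $\theta\in(0,1]$, put $[F]_\theta=\sum_\omega\hat F(\omega)^\theta$, which is subadditive in $F$.

**Lemma A.1.** *One has $[FG]_\theta\le[F]_\theta[G]_\theta$. If $F$ and $G$ are normalised, then also $S(FG)\le S(F)+S(G)$ and $\max\widehat{FG}\le\max\hat F$.*

*Proof.* We have $[F]_\theta=\sum_km_k^\theta N_k^{1-\theta}$ and $S(F)=\sum_km_k\log(N_k/m_k)$. The kernel $P_kP_{k'}$ has trace one and rank at most $N_kN_{k'}$. Hence $[P_kP_{k'}]_\theta\le(N_kN_{k'})^{1-\theta}$ and $S(P_kP_{k'})\le\log(N_kN_{k'})$.

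Expand $FG=\sum m_km'_{k'}P_kP_{k'}$. The first claim follows from subadditivity. The second follows because the entropy of a mixture is at most the entropy of its weights plus the mean entropy of its components. For the third, denoting integral operators by $T$,
$$\langle u,T_{FG}u\rangle=\sum_\omega\hat G(\omega)\langle uY_\omega,T_F(uY_\omega)\rangle\le\max\hat F\sum_\omega\hat G(\omega)\|uY_\omega\|^2=\max\hat F\,\|u\|^2.\qquad∎$$

Let $S_a$ be the entropy of $(a_j)$, which is bounded in terms of the mean $\chi$. The lemma gives $S(K_1)\le S_a+\chi\log s_1$ and $S(K_{l+1})\le S_a+\chi(\log s+S(K_l))$. Moreover, $S(K_h)$ equals $V_hS(Q_h)$ plus the binary entropy of $V_h$. Thus $S_h:=S(Q_h)$ is finite.

Since $N_k\ge2$ for $k\ne0$, we also have $\eta_h:=\max\hat Q_h\le1/2$.

## B. Branching representation of hierarchical kernels

Fix a layer $h\le L$ and place one particle on the $L$-block. Independently, each particle in a layer $l>h$ has $j$ ordered children with probability $a_j$. Each child receives a uniform label in $\{1,\dots,s\}$ and moves to the corresponding $(l-1)$-block. Each particle in layer $h$ is *kept* with probability $V_h$.

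Let $M_B$ be the number of kept particles in the $h$-block $B$, and let $M=\sum_BM_B$. Induction on (1) gives
$$K_L(x,y)=\mathbb E\prod_BQ_h(x_B,y_B)^{M_B}.$$
Thus $\omega\sim\hat K_L$ is obtained by drawing, given the particles, independent modes $\omega_B$ from the spectra of $Q_h^{M_B}$.

If $M_B=0$, then $\omega_B=0$. If $M_B\ge1$, Lemma A.1 shows that each value of $\omega_B$, including zero, has probability at most $\eta_h$. Put $\psi(v)=1-\kappa(1-v)$ and $\pi_l=\psi^{\circ(l-h)}(V_h)$. Then $\pi_l$ is the probability that a particle in layer $l$ has a kept descendant, and
$$(1-\eta_h)\pi_L\le V_L\le\pi_L,\qquad V_L\eta_L\le(\chi/s)^{L-1}.\tag{S1}$$
For the last inequality, take $h=1$. A given nonzero mode requires $M_B\ge1$ on some given patch, and $\mathbb EM_B\le(\chi/s)^{L-1}$.

Consider a particle $j$ layers above a given $h$-block. Let $o_j\le V_h(\chi/s)^j$ be the probability that it has a kept descendant in that block, and $e_j$ the probability that it has exactly one. Then $e_{j+1}=\kappa'(1-o_j/s)e_j/s$, so that
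$$e_j=V_hs^{-j}\prod_{i<j}\kappa'(1-o_i/s).\tag{S2}$$

Now let $h<L$, and write $\mathbb P^*$ for the law given $M>0$. Let $\mathcal T$ be the labelled ordered tree formed by the kept particles and their ancestors. It has $M$ leaves and $\ell\ge M$ edges.

For a discrete variable $X$, let $\imath(X)$ be minus the logarithm of the $\mathbb P^*$-probability of its realised value, and define $\imath(X|U)$ similarly. On $\{\omega\ne0\}$,
$$\imath(\omega)=-\log\hat Q_L(\omega)+\log(\pi_L/V_L).$$
We use two standard facts. First, $\imath(X)\le\imath(U)+\imath(X|U)$. Second, if $w\ge0$ and $\sum_xw(x,U)\le1$, then $\imath(X|U)\le-\log w(X,U)+t$ outside an event of probability at most $e^{-t}$. This follows by summing the probabilities of the violating values.

**Lemma B.1 (Information carried by a mode).** *For every $\varepsilon>0$,*
$$-O_P(1)\le\imath(\omega)-\imath(\omega|\mathcal T)\le(\log s+\varepsilon)\ell+C_\varepsilon M+O_P(1).\tag{S3}$$
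*Furthermore, there is a variable $\ell'\le\ell$ with $\mathbb E^*[\ell-\ell'|\mathcal T]\le\eta_h\ell$ such that*
$$\imath(\omega)\ge\ell'\log s-M\log(M+1)-O_P(1).\tag{S4}$$
*Finally, $\imath(\omega|\mathcal T)$ is a sum over occupied blocks of conditionally independent terms. The term of $B$ is at least $\log2$ and has conditional mean at most $M_BS_h$.*

*Proof.* The last assertions follow from Lemma A.1. The lower bound in (S3) is the second fact, with $w$ the law of $\omega$.

For the upper bound, define an offspring law by $r_0=\delta/2$, $r_1=1-\delta$ and $r_j=\delta2^{-j}$ for $j\ge2$. The weights $w(\mathcal T)=s^{-\ell}\prod_vr_{\deg v}$, where $\deg v$ is the number of children of $v$, are probabilities of labelled Galton–Watson trees. They therefore sum to at most one. The degrees that exceed one sum to at most $2M$, hence
$$-\log w(\mathcal T)\le\ell\log\frac s{1-\delta}+C_\delta M.$$
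Choose $\delta$ small and apply both facts.

For (S4), call a leaf *visible* if $\omega_B\ne0$ on its block, and let $\ell'$ count the edges that lead to visible leaves. Given $\mathcal T$, each leaf is visible with probability at least $1-\eta_h$. This gives the bound on $\ell-\ell'$.

Let $\mathcal S$ be $\mathcal T$ without its labels. Let $g$ send each visible leaf to its block and all other leaves to a dummy symbol. Given $\mathcal S$, the labels are independent and uniform, and $g$ determines $\ell'$ of them. Thus $\imath(\omega,g|\mathcal S)\ge\ell'\log s$. At most $(M+1)^M$ maps $g$ are compatible with $(\omega,\mathcal S)$. Apply the second fact to $X=(\omega,g)$ and $U=\mathcal S$, with weight $\mathbb P^*(\omega)(M+1)^{-M}$ on compatible pairs. ∎

We also need the expansion
$$K_{l+1}=\sum_{j\ge0}\frac{\kappa^{(j)}(1-V_l)}{j!}\,(V_l\bar Q_l)^j.\tag{S5}$$
If exactly $j\ge1$ of the components $\omega_1,\dots,\omega_s$ of a mode are nonzero, its $j$-th term yields
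$$\hat K_{l+1}(\omega)\ge s^{-j}\kappa^{(j)}(1-V_l)\prod_{\omega_i\ne0}\hat K_l(\omega_i).\tag{S6}$$

## C. Spectra in the deep limit: proof of Theorem 3.1

### C.1 Ordered phase

We have $V_1\le1-a_0\le\chi$, and (S1) gives $V_{l+1}\le\psi(V_l)\le\chi V_l$. Therefore $\rho_l=\prod_{j\ge l}\big(\kappa'(1-V_j)/\chi\big)$ is positive and increases to one.

Iterating (S6) with $j=1$ and summing over modes gives $V_L\ge\rho_1\chi^{L-1}V_1$, so $V_L\asymp\chi^L$. It also shows that, if $\tilde\omega$ equals $\omega\ne0$ on any one of the $s^{L-l}$ $l$-blocks and vanishes elsewhere,
$$\hat Q_L(\tilde\omega)\ge\rho_l\,s^{l-L}\,\hat Q_l(\omega).\tag{S7}$$

Choose $l$ with $\rho_l>1-\varepsilon$, and a finite subset of the support of $\hat Q_l$ with mass above $1-\varepsilon$. By (S7), modes with $\hat Q_L\ge c_\varepsilon/d$ carry mass at least $(1-\varepsilon)^2$. Conversely, (S1) gives $\eta_L\le C/d$. This proves i).

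### C.2 Population size at the transition

In cases ii) and iii), $\psi=\chi\psi_c$ with $\psi_c(v)=v-\zeta v^{1+\alpha}(1+o(1))$ as $v\to0$. For ReLU, $\chi=1$ and $(\alpha,\zeta)=(1/2,\,2\sqrt2/(3\pi))$. In the smooth case, $(\alpha,\zeta)=(1,\,\kappa_c''(1)/2)$.

The function $D(v)=\psi_c(v)^{-\alpha}-v^{-\alpha}$ is continuous and positive on $(0,1]$, and tends to $\alpha\zeta$ at zero. Put $g_k=\sum_{j<k}\chi^j$, so that $g_k\asymp k$ for $k\le L$. Telescoping gives
$$\Big(\frac{\chi^k}{\psi^{\circ k}(v)}\Big)^\alpha=v^{-\alpha}+\sum_{j<k}\chi^jD(\psi^{\circ j}(v))=v^{-\alpha}+\alpha\zeta g_k(1+o(1)).\tag{S8}$$
The first equality implies $\psi^{\circ k}(v)\le Ck^{-1/\alpha}$. The second then follows as $k\to\infty$ with $k\le L$, uniformly in $v$ and $\chi$.

Let $v_L=(\alpha\zeta g_L)^{-1/\alpha}$. With $h=1$, (S1) and (S8) give $V_l\asymp l^{-1/\alpha}$ for $l\le L$, and hence $\eta_l\le Cl^2s^{-l}$. For every fixed $h$, (S8) gives $\pi_L\sim\chi^Lv_L$. Letting $h\to\infty$ in (S1) yields $V_L\sim\chi^Lv_L$ as well. Thus $V_L/\pi_L\to1$, and we may study $\imath(\omega)$ under $\mathbb P^*$ in place of $I_L$, for any fixed $h$.

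Set $W_L=v_LM/V_h$. For $\lambda>0$, (S8) gives
$$1-\mathbb E^*e^{-\lambda W_L}=\frac{\psi^{\circ(L-h)}\big(V_h(1-e^{-\lambda v_L/V_h})\big)}{\pi_L}\longrightarrow(1+\lambda^{-\alpha})^{-1/\alpha}.$$
Hence $W_L$ converges in law to a positive variable $W$ that does not depend on $h$. For $\alpha=1$, $W$ is standard exponential. For $\alpha=1/2$, the tail of $W$ has Laplace transform $(1+\sqrt\lambda)^{-2}$. The function $(\pi w)^{-1/2}-ae^{a^2w}\mathrm{erfc}(a\sqrt w)$ has transform $(a+\sqrt\lambda)^{-1}$. Differentiating at $a=1$ identifies the tail as $\Phi$.

### C.3 ReLU teacher

Let $M^\circ$ be the number of kept particles that are alone in their block. We have $\mathbb EM=V_h$, and (S2) gives
$$\mathbb EM^\circ=s^{L-h}e_{L-h}\ge V_h(1-C\sqrt{V_h}).$$
The expected number of particles in layer $l$ with a kept descendant is $\pi_l\le2V_l\le Cl^{-2}$. Since $\pi_L\ge V_L\ge cv_L$, we obtain
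$$\frac{v_L}{V_h}\,\mathbb E^*[M-M^\circ]\le\frac Ch,\qquad v_L\,\mathbb E^*\ell\le\frac Ch,\tag{S9}$$
with $C$ independent of $h$.

Given $\mathcal T$, the singly occupied blocks contribute $M^\circ$ independent copies of $I_h$ to $\imath(\omega|\mathcal T)$. Since $M^\circ=O_P(1/v_L)$, the law of large numbers shows that their sum is $S_hM^\circ+o_P(1/v_L)$. The other blocks contribute a nonnegative term with conditional mean at most $S_h(M-M^\circ)$. Put $A_h=V_hS_h>0$. By (S3) and (S9), for each fixed $h$,
$$v_L\,\imath(\omega)=A_h(W_L+\Delta_1)+\Delta_2+o_P(1),\qquad\Delta_2\ge0,\qquad\mathbb E^*\big[|\Delta_1|+\Delta_2\big]\le C/h.\tag{S10}$$

In particular, $v_LI_L$ is tight. Since $W>0$, there is also $w_0>0$ such that, for all large $h$,
$$\liminf_L\mathbb P(v_LI_L\ge w_0A_h)\ge1/2.$$
Consequently, $(A_h)$ is bounded and $v_LI_L$ does not tend to zero in probability.

If $A$ is an accumulation point of $(A_h)$, then (S10) along the corresponding subsequence of $h$ shows that $v_LI_L$ converges in law to $AW$. Hence $A$ is unique and positive. Finally, $S(K_h)-A_h\to0$ by Appendix A, and $v_L=9\pi^2/(2L^2)$. This proves ii).

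### C.4 Smooth teachers

Fix $h$. Let $R_l$ be the number of particles in layer $l$ with a kept descendant, so that $\ell=\sum_{l=h}^{L-1}R_l$. The number $M'$ of kept descendants of one particle in layer $l$ has mean $m_l=\chi^{l-h}V_h$ and second moment at most $V_h+V_h^2\kappa''(1)(l-h)$.

The variable $R_l/\pi_l-M/m_l$ is a sum, over all particles in layer $l$, of independent copies of the centred variable $1_{M'>0}/\pi_l-M'/m_l$. The expected number of terms is at most one, so its second moment is at most $C_hl$. By Cauchy–Schwarz,
$$\mathbb E^*|R_l-\pi_lM/m_l|\le\pi_l\sqrt{C_hl/\pi_L}\le C_h\sqrt{L/l}.$$
These errors sum to $O(L)$. By (S8) and $1/g_k=1/k+O(1/L)$, we have $\sum_l\pi_l/m_l\sim\log L/(\zeta V_h)$. Since $M=\zeta V_hg_LW_L$,
$$\frac{\ell}{g_L\log L}=W_L+o_P(1).$$

By Appendix A, $S_h$ is bounded uniformly in $\chi$, so $\imath(\omega|\mathcal T)=O_P(L)$. Inequalities (S3) and (S4) become
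$$\Big(\frac{\ell'}\ell\log s-\zeta V_h\Big)W_L-o_P(1)\le\frac{\imath(\omega)}{g_L\log L}\le(\log s+\varepsilon)W_L+o_P(1).$$
Here $\mathbb E^*[1-\ell'/\ell]\le\eta_h$. Letting $h\to\infty$ and $\varepsilon\to0$ proves iii).

### C.5 Chaotic phase

Take $h=1$. By (S1), $\mathbb P^*(\omega\ne0)\ge1/2$, so bounds in probability for $\imath(\omega)$ transfer to $I_L$.

A supercritical Galton–Watson process with finite variance survives with positive probability. On survival, its $k$-th generation divided by $\chi^k$ has a positive limit almost surely (Athreya and Ney, 1972, Ch. I). Hence $\pi_L\ge c$ and $\chi^L/M=O_P(1)$ under $\mathbb P^*$. Also $\mathbb E^*\ell\le C\chi^L$, so Lemma B.1 gives $I_L=O_P(\chi^L)$.

For a second upper bound, let the particles of layer one reproduce once more, within their patch, instead of being kept or discarded. With $N_i$ the number of children in patch $i$,
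$$K_L=\mathbb E\prod_i(x_i\cdot y_i)^{N_i}.\tag{S11}$$
The degree of $Y_\omega$ is then at most $N=\sum_iN_i=O_P(\chi^L)$. At most $(k+1)^d$ modes have degree at most $k$, so $I_L=O_P(d\log d)$.

For the lower bound, classify ordered pairs of distinct kept particles in the same patch by the distance $j$ to their last common ancestor:
$$\mathbb E\sum_BM_B(M_B-1)\le\kappa''(1)\sum_{j=1}^{L-1}\chi^{L-1-j}\chi^{2j-2}s^{-j}.$$
Therefore $\sum_BM_B^2=O_P(\chi^L\Sigma_L)$, where $\Sigma_L=\sum_{j=0}^{L-1}(\chi/s)^j$. At least $M^2/\sum_BM_B^2$ patches are occupied, and each contributes at least $\log2$ to $\imath(\omega|\mathcal T)$. By (S3), $\chi^L/(\Sigma_LI_L)=O_P(1)$.

The ratio $\chi^L/\Sigma_L$ has order $d^\gamma$, $d/\log d$ or $d$ when $\chi<s$, $\chi=s$ or $\chi>s$, respectively. This proves iv). ∎

## D. The capacity exponent: proof of Theorem 3.2

### D.1 Positivity and finiteness

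Put $r_\theta=\chi^\theta s^{1-\theta}$. By (S7), $Z_l(\theta)\ge cr_\theta^l$. Boundedness therefore requires $r_\theta\le1$, which gives $\beta\le\beta_0$.

Analyticity implies $\kappa^{(j)}(1)/j!\le C^j$. By (S5) and Lemma A.1, there are $z_0,C>0$, independent of $l$ and $\theta$, such that
$$Z_l\le z_0\quad\Longrightarrow\quad Z_{l+1}\le Z_l\,(r_\theta+CZ_l).\tag{S12}$$
Each $K_l$ is infinitely differentiable, so $Z_l(\theta)$ is finite and continuous for $\theta>0$. Choose $l$ such that $Z_l(1)=V_l$ satisfies $V_l<z_0$ and $\chi+CV_l<1$. For $\theta<1$ close to one, we still have $Z_l<z_0$ and $r_\theta+CZ_l<1$. By (S12), the sequence then decreases. Hence $\theta_*<1$.

For $\theta\in(\theta_*,1)$, Hölder's inequality between some $\theta'\in(\theta_*,\theta)$ and $1$ shows that $Z_l(\theta)$ decays geometrically. Iterating (S12) then gives $Z_l(\theta)\le C_\theta r_\theta^l$, that is,
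$$\sum_\omega\hat Q_L(\omega)^\theta\le C_\theta\,d^{1-\theta}.\tag{S13}$$

### D.2 Behaviour near the transition

Write $\delta=1-\chi$, $\zeta=\kappa_c''(1)/2$, $\theta=1-\lambda$ and $\lambda_*=\delta/(\log s\log(1/\delta))$. It suffices to show that $1-\theta_*\sim\lambda_*$. Fix a small $\varepsilon>0$. Constants in this subsection do not depend on $\delta$.

**Divergence for $\lambda=(1+\varepsilon)\lambda_*$.** Choose $t$ with $(1+\varepsilon)(1-e^{-t})>1$, and let $L=\lceil t/\delta\rceil$. By Theorem 3.1 iii), $\lambda I_L$ converges in law to an exponential variable of mean larger than one. Fatou's lemma gives $\mathbb Ee^{\lambda I_L}\to\infty$. Since $Z_L=V_L^\theta\,\mathbb Ee^{\lambda I_L}$ and $V_L\asymp\delta$, we get $Z_L/\delta\to\infty$.

For $l\ge L$ we have $V_l\le C\delta$, and (S6) with $j=1,2$ gives
$$Z_{l+1}\ge Z_l\,(1-C\delta+cZ_l).$$
Thus $Z_l\to\infty$ when $\delta$ is small.

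**Boundedness for $\lambda=(1-3\varepsilon)\lambda_*$.** Take $h=1$. The bounds $\pi_l\le\psi_c^{\circ(l-1)}(1)\sim1/(\zeta l)$ and $\pi_{l+1}\le\chi\pi_l$ imply
$$\sum_l\pi_l\le(1+o(1))\,\zeta^{-1}\log(1/\delta),\qquad\sum_l\pi_l^2\le C.\tag{S14}$$
By (S1), $G_l=K_l-(1-\pi_l)$ is positive semidefinite. It has trace $\pi_l$ and satisfies
$$G_{l+1}=\sum_{j\ge1}w_j\bar G_l^{\,j},\qquad w_j=\kappa^{(j)}(1-\pi_l)/j!.$$

Put $y_l=[G_l]_\theta-\pi_l\ge0$. Fix $l_0$, independent of $\delta$, with $\pi_{l_0}\le1/4$. The function $\theta\mapsto[G_{l_0}]_\theta$ is convex. It is uniformly bounded at $\theta=1/2$, because the derivatives of $G_{l_0}$ of each order are. Hence $y_{l_0}=O(\lambda)$.

We show by induction that $y_l\le(1-2\varepsilon)\delta/\zeta$ for all $l\ge l_0$. Suppose that this holds up to $l$, and set $z=s^\lambda(\pi_l+y_l)\le1/2$ and $e=z-\pi_l$. Lemma A.1 gives $[G_{l+1}]_\theta\le\sum_{j\ge1}w_j^\theta z^j$. Using $w^\theta\le w+\lambda(1-w)$ and $1-w_1\le\delta+2\zeta\pi_l$, we obtain
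$$y_{l+1}\le\kappa(1+e)-1+C\lambda z(\delta+z).$$
Since $\lambda=o(\delta)$, we have $e\le(1-2\varepsilon+o(1))\delta/\zeta$, and so
$$\kappa(1+e)-1=\chi\big(e+\zeta e^2+O(e^3)\big)\le(1-\varepsilon\delta)e.$$
Also $z(\delta+z)\le C(\delta y_l+\delta\pi_l+\pi_l^2)$, and $(1-\varepsilon\delta)s^\lambda+C\lambda\delta\le1$ for small $\delta$. Therefore
$$y_{l+1}\le y_l+(s^\lambda-1)\pi_l+C\lambda\pi_l(\delta+\pi_l).$$
Summing and using (S14) gives $y_{l+1}\le(1-3\varepsilon+o(1))\delta/\zeta$, uniformly in $l$. This closes the induction. Hence $Z_l\le[G_l]_\theta$ is bounded, and (6) follows. ∎

## E. Generalisation bounds

### E.1 Proof of Lemma 4.1

The coefficients of $f^*$ in the basis $Y_\omega$ are independent Gaussians with variances $\hat K_L(\omega)$.

i) Let $\Pi$ be the orthogonal projector onto the span of the $n$ functions $K_L(x_\mu,\cdot)$. It is independent of $f^*$, and its range contains the posterior mean. Hence
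$$\epsilon(n)\ge\sum_\omega\hat Q_L(\omega)\big(1-\mathbb E\|\Pi Y_\omega\|^2\big).\tag{S15}$$
Replace $\hat Q_L$ by $\nu$ and use $\sum_\omega\|\Pi Y_\omega\|^2\le n$.

ii) If all other coefficients are revealed, the posterior variance of the coefficient of $Y_\omega$ is
$$\Big(\frac1{\hat K_L(\omega)}+\frac1{\tau^2V_L}\sum_\mu Y_\omega(x_\mu)^2\Big)^{-1}.$$
Apply Jensen's inequality and sum over $\omega$.

iii) Let $H$ be a kernel with eigenvalue $\mu_k$ in multi-degree $k$. Consider the iteration $f_{t+1}=f_t-(f_t(x_t)-y_t)H(x_t,\cdot)$ with fresh examples. Let $E_t(k)$ be the expected squared norm of the component of $f_t-f^*$ in multi-degree $k$, and $E_t=\sum_kE_t(k)$. Expanding the square and using the addition formula gives
$$E_{t+1}(k)=(1-2\mu_k)E_t(k)+N_k\mu_k^2\,(E_t+\tau^2V_L).\tag{S16}$$

Choose eigenvalue $a/m$ on the constant mode and on the modes with $\hat Q_L\ge e^{-x}$, and zero elsewhere. Start from the constant function equal to the first label, so that $E_0=(2+\tau^2)V_L$. The error outside the chosen modes stays equal to $T=V_L\mathbb P(I_L>x)$. The error $U_t$ on the chosen modes satisfies
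$$U_{t+1}\le(1-a/m)U_t+(a^2/m)(T+\tau^2V_L).$$
Hence $U_{n-1}\le e^{-a(n-1)/m}E_0+a(T+\tau^2V_L)$. ∎

### E.2 Proof of Theorem 4.3 for analytic teachers

Write $u=n/d$.

**Upper bound.** Fix $\theta\in(\theta_*,1)$ and take $e^{-x}=1/(dy)$ with $y\ge1$. By (S13), $m\le Cdy^\theta$ and $\mathbb P(I_L>x)\le Cy^{\theta-1}$. Now apply Lemma 4.1 iii).

- If $\tau=0$, choose $a=1$ and $y^\theta=u/\log^2u$. This gives $\epsilon(n)\le u^{1-1/\theta+o(1)}$.
- If $\tau>0$, choose $y=u$ and $a=u^{\theta-1}\log^2u$. This gives $\epsilon(n)\le u^{\theta-1+o(1)}$.

**Lower bound.** Fix $\theta\in(0,\theta_*)$ and put $c_0=\min_{1\le j\le s}s^{-j}\kappa^{(j)}(1-\chi)\in(0,1)$. There exist $l$, $\lambda\in(0,1)$ and a set $\Omega$ of nonzero modes such that
$$\hat K_l\ge\lambda\text{ on }\Omega,\qquad|\Omega|\ge\mu^{-\theta},\qquad\text{where }\mu=c_0^2\lambda.$$
Otherwise, the $j$-th largest nonconstant eigenvalue would be at most $Cj^{-1/\theta}$ at every depth. Then $Z_l(\theta')$ would be bounded for $\theta'\in(\theta,\theta_*)$, contradicting (5).

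For $1\le J\le s^{L-l}$, let $k=\lceil\log_sJ\rceil$. Place elements of $\Omega$ on the first $J$ $l$-blocks of an $(l+k)$-block, and zero on the others. These $J$ blocks have $\sum_{i=1}^k\lceil J/s^i\rceil\le2J$ ancestors up to layer $l+k$. Applying (S6) at each ancestor gives $\hat K_{l+k}\ge\mu^J$ on all $|\Omega|^J$ such modes. By (S7),
$$\#\{\omega:\hat Q_L(\omega)\ge c\mu^J/d\}\ge c\,d\,\mu^{-\theta J}/J.\tag{S17}$$

If $\tau=0$, take the least $J$ for which the right side is at least $2n$. Then $\mu^{-\theta J}=u^{1+o(1)}$, and Lemma 4.1 i) gives $\epsilon(n)\ge cu\mu^J=u^{1-1/\theta+o(1)}$.

If $\tau>0$, take the least $J$ with $\mu^J\le1/u$. Each mode in (S17) contributes at least $c/n$ in Lemma 4.1 ii), so $\epsilon(n)\ge u^{\theta-1+o(1)}$.

In both cases $J=O(\log u)=o(d)$, so $J\le s^{L-l}$ eventually. Letting $\theta\to\theta_*$ in the upper and lower bounds completes the proof. ∎

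### E.3 Proof of Theorem 4.3 for ReLU teachers

Write $x=\log(n/d)$.

**Upper bound.** Use representation (S11) and call its $N$ particles *final*. Fix $q\in(1,3/2)$, so that $\sum_ja_jj^q<\infty$. For a process started in layer $l$, let $m_l=\mathbb EN^q$ and $P_l=\mathbb P(N>0)\le\chi^l$, with $m_0=P_0=1$. Let $R$ count the children of the initial particle that lead to final particles.

A binomial variable $X$ of mean $\mu$ satisfies $\mathbb E[X^q;X\ge2]\le2\mu^q$. For $\mu\le1$ this follows from $X^q1_{X\ge2}\le2X(X-1)$, and for $\mu\ge1$ from $\mathbb EX^2\le2\mu^2$. By Minkowski's inequality,
$$\mathbb E[N^q;R\ge2]\le\mathbb E[R^q;R\ge2]\,\frac{m_{l-1}}{P_{l-1}}\le CP_{l-1}^{q-1}m_{l-1}.$$
Also $\mathbb E[N^q;R=1]\le\chi m_{l-1}$. Hence $m_l\le C\chi^l$ and $\mathbb E[N^q;R\ge2]\le C\chi^{ql}$.

Now start in layer $L$. On $\{N>0\}$, let $\Lambda\ge1$ be the lowest layer that contains a common ancestor of all final particles. Summing over the particles of layer $l$ gives $\mathbb E[N^q;\Lambda=l]\le C\chi^{L-l}\chi^{ql}$. The mode has degree at most $N$ and is supported in one block of dimension $D=s_1s^{\Lambda-1}$. By Markov's inequality, for $j,k\ge1$,
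$$\mathbb P(D\ge j,\ N\ge k)\le CV_L\,j^{-(q-1)\beta_0}k^{-q}.\tag{S18}$$

Let $\mathcal A$ consist of the modes of degree at most $k$ supported in a block of dimension $j$, for some $j,k\le x^{C_1}$ with $\min(j,k)\le x/\log^2x$. There are at most $d$ blocks, and $\binom{j+k}k\le(j+k)^{\min(j,k)}$. Hence $|\mathcal A|\le de^{o(x)}$.

For large $C_1$, (S18) bounds the $\hat Q_L$-mass outside $\mathcal A$ by $x^{-q-(q-1)\beta_0+o(1)}$. The same bound holds for $\mathbb P(I_L>\log d+x/2)$, since $\mathcal A$ contributes at most $|\mathcal A|e^{-x/2}/d$. Apply (7) with $t=x/2$ and let $q\to3/2$.

**Lower bound.** Run the process from layer $l\ge2$ with $h=1$. With probability at least $c(\chi/s)^{3l/2}$, the initial particle has at least $(s/\chi)^l$ children. By (S2), each child independently occupies a given patch with probability at least $c(\chi/s)^l$. On this event, the expected fraction of occupied patches is therefore at least $c$.

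Thus, with probability at least $c(\chi/s)^{3l/2}$, at least $cs^l$ patches are occupied. Given such a configuration, every mode has probability at most $2^{-cs^l}$, and $\omega\ne0$ with probability at least $1/2$. Dividing by $V_l\asymp\chi^l$ and applying (S7), we obtain $\nu\le\hat Q_L$ with
$$\sum_\omega\nu(\omega)\ge c\,s^{-l(3+\beta_0)/2},\qquad\max\nu\le C(s/\chi)^l\,2^{-cs^l}/d.$$
Choose the least $l$ with $s^l\ge C_2x$, where $C_2$ is large. Then $l\le L$ eventually, because $x=o(d)$, and $n\max\nu\le e^{-x}$. Lemma 4.1 i) gives $\epsilon(n)\ge cx^{-(3+\beta_0)/2}$. ∎

## F. Examples

**Proof of Proposition 5.1.** The recursion for the tangent kernel gives $\hat\Theta_L\ge\hat K_L$ and $\Theta_L(x,x)=L+1$. Apply (S16) with $H=\eta\Theta_L$, whose trace is $a=\eta(L+1)\le1/2$. Summing geometric series gives
$$E_n\le\sum_\omega\hat K_L(\omega)e^{-2n\eta\hat K_L(\omega)}+\frac a2\max_{t<n}(E_t+\tau^2V_L).$$
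By induction, $E_t$ is uniformly bounded. Since $V_L\ge cL^{-2}$, the last term is $O(L^{-3})=o(V_L)$. The constant mode contributes $o(V_L)$ because $n\ge d$. The modes with $\hat Q_L\ge L^7/n$ contribute at most $V_Le^{-cL}$. Thus
$$E_n/V_L\le\mathbb P(I_L>\log n-7\log L)+o(1).$$
Since $\log L=o(\xi_L)$, the right side is $\epsilon(n)+o(1)$ by Theorems 3.1 and 4.2. The reverse inequality holds by (2). ∎

**Proof of Proposition 5.2.** The predictor lies in the span of the $n$ functions $H(x_\mu,\cdot)$, where $H$ is the blind kernel. Its normalised error is therefore at least the right side of (S15), with $\Pi$ the projector onto this span.

By symmetry, $\mathbb E\|\Pi Y_\omega\|^2$ is constant on orbits under permutations of the patches. If $\omega$ is nonzero on $|\omega|$ patches, its orbit has at least $\binom p{|\omega|}$ elements. The error is thus at least
$$\mathbb E_{\omega\sim\hat Q_L}\Big(1-n\Big/\binom p{|\omega|}\Big)_+.$$

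If $\chi<1$, then (S6) and (S7) give $\mathbb P(|\omega|=j)\ge c_j>0$ for each fixed $j\ge1$ and all large $L$. Take $j>r$.

For the ReLU teacher without biases, $M^\circ\le|\omega|\le s^{h-1}M$. By (S9), with $h$ large, and the convergence of $W_L$, both $|\omega|/L^2$ and $L^2/|\omega|$ are tight. Hence $\log\binom p{|\omega|}\ge|\omega|\log(p/|\omega|)$ is of order at least $L^3$ in probability, which proves the second claim. ∎
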